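# Median Matrix Completion: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the repeated refinement theorem of Liu, Mao and Wong (2020) for median matrix completion. The theorem is false as stated: it fails for a rank-one matrix with Gaussian noise and the algorithm's own initial estimator. We give a short proof of a corrected bound, which consists of the original rate and two further terms, and we show that neither term can be dropped. The same argument shows that refinement with modified tuning reaches the near-optimal rate in $O(\log N)$ rounds on a single sample of size $N$. The proof replaces the indicator in the pseudo data by a difference quotient of the absolute loss, after which one concentration inequality suffices.

## 1 Introduction

Matrix completion aims to recover a low-rank matrix $A_\star\in\mathbb R^{n_1\times n_2}$ from noisy observations of some of its entries. In the trace regression formulation the data are $N$ independent copies $(X_k,Y_k)$ of
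$$
Y=\operatorname{tr}(X^{\rm T}A_\star)+\epsilon ,
$$
where $X$ is a random matrix unit $e_ie_j^{\rm T}$ and $\epsilon$ is independent of $X$. For heavy-tailed noise with median zero, the absolute deviation loss is natural but expensive to minimize.

Liu, Mao and Wong (2020), hereafter LMW, proposed fitting small blocks in parallel and refining the result by penalized least squares on pseudo data. Their main result, Theorem 2 of that paper, asserts that each round essentially squares the error until the near-optimal rate is reached.

### 1.1 Related Work

Nuclear-norm penalized least squares was analyzed by Koltchinskii, Lounici and Tsybakov (2011), Negahban and Wainwright (2012) and Klopp (2014). Elsener and van de Geer (2018) and Alquier, Cottet and Lecué (2019) treated exact minimizers of Lipschitz losses. We take two standard devices from this literature: the decomposition of the nuclear norm, and the combination of symmetrization, contraction and peeling.

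The pseudo data come from Chen, Liu, Mao and Yang (2019). Their covariates are sub-Gaussian and well conditioned, so the $L_2$ and $L_4$ norms of linear forms are comparable. This comparability fails in matrix completion.

Geometric convergence up to statistical precision was established for smooth losses by Agarwal, Negahban and Wainwright (2012). Versions for subgradient methods are due to Shen, Li, Cai and Xia (2022) and to Chen, Fu, Tu and Zhang (2026), the latter through uniform bounds on subgradient increments. We instead compare subgradients with difference quotients, a classical idea in convex M-estimation (see Niemiro, 1992). We know of no other proof or correction of the LMW theorem.

### 1.2 Our Goal and Contributions

Our goal is a simple analysis of the LMW refinement. **We do not prove their theorem at its stated strength, because that statement is false.** We prove the following instead.

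- Theorem 1 is an explicit counterexample. Its proof is elementary and independent of our other results.
- Theorem 2 corrects the bound, for the same estimator and the same tuning. It needs one added hypothesis and has two added terms. Proposition 1 shows that each term is necessary.
- Theorem 3 recovers the near-optimal final rate, with geometric rather than doubly exponential convergence.

The original argument uses a three-term decomposition, nets over matrices and spheres, and the proof of Klopp's theorem. Our upper bounds use none of these. They rest on one deviation inequality for Lipschitz functions, which covers the noise, the quadratic loss and the density estimate alike.

## 2 Model and Algorithms

Write $d=n_1n_2$ and $n_+=n_1+n_2$, and let $n_{\min},n_{\max}$ be the smaller and larger dimension. The target has rank $r_\star\ge1$ and lies in $\mathcal B=\{A:\|A\|_\infty\le a\}$. We write $\|\cdot\|_\infty$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the entrywise maximum, spectral, Frobenius and nuclear norms, and $M(X)=\operatorname{tr}(X^{\rm T}M)$. Set
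$$
\omega=\sqrt{\frac{\log n_+}{n_{\min}N}},\qquad e_N=r_\star d\,\omega^2=\frac{r_\star n_{\max}\log n_+}{N}.
$$
Thus $e_N$ is the near-optimal rate for the mean squared error.

### 2.1 Distributed Initial Estimator

Partition the matrix into $l_1l_2$ blocks of size $m_1\times m_2$, and define $m_+,m_{\min},m_{\max}$ as above. Let $\Omega_l$ index the $N_l$ observations in block $l$. On that block, minimize
$$
\frac1{N_l}\sum_{k\in\Omega_l}|Y_k-M(X_k)|+c_0\omega_l\|M\|_*,\qquad \omega_l=\sqrt{\frac{\log m_+}{m_{\min}N_l}}, \tag{2.1}
$$
over $\|M\|_\infty\le a$, where $c_0$ is a constant. Assembling the minimizers gives the *block estimator*.

### 2.2 The Refinement

Given $A\in\mathcal B$, a step size $\gamma$ and a penalty $\lambda$, define
$$
\widetilde Y_k=A(X_k)-\gamma\Big(\mathbb I[Y_k\le A(X_k)]-\frac12\Big),
$$
$$
A^+\in\operatorname*{arg\,min}_{M\in\mathcal B}\ \frac1N\sum_{k=1}^N\big(\widetilde Y_k-M(X_k)\big)^2+\lambda\|M\|_*. \tag{2.2}
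$$
Starting from $\widehat A^{(0)}\in\mathcal B$, round $t$ applies (2.2) to $\widehat A^{(t-1)}$ with parameters $(\gamma_t,\lambda_t)$ and returns $\widehat A^{(t)}$. Put $\Delta_t=\widehat A^{(t)}-A_\star$. The LMW step size is
$$
\gamma_t=\frac1{\widehat f_{h_t}(\widehat A^{(t-1)})},\qquad \widehat f_h(A)=\frac1{Nh}\sum_{k=1}^NK\Big(\frac{Y_k-A(X_k)}h\Big). \tag{2.3}
$$

Given an initial rate $a_{N,0}=a_N$, let
$$
a_{N,t}=\sqrt{d\,e_N}+\frac{n_{\min}}{\sqrt{r_\star}}\Big(\frac{\sqrt{r_\star}\,a_N}{n_{\min}}\Big)^{2^t},\qquad t\ge1.
$$
The LMW tuning, with a large constant $C_0$, is
$$
h_t\asymp \frac{a_{N,t-1}}{\sqrt d},\qquad \lambda_t=C_0\Big(\omega+\frac{a_{N,t-1}^2}{n_{\min}d}\Big). \tag{2.4}
$$

## 3 Theoretical Guarantee

We let $n_+\to\infty$ with $n_{\max}\log n_+\le N\le e^{n_+}$. For smaller $N$ we have $e_N>1$, and the upper bounds are trivial. Constants $C$ may change from line to line and do not depend on the dimensions, $N$ or $r_\star$. The conditions of LMW are as follows.

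**(C1)** Each entry is sampled with probability between $\underline c/d$ and $\overline c/d$, for constants $\underline c,\overline c>0$.

**(C2)** For some $\alpha\in(0,1)$, $m_i\ge n_i^\alpha$ for $i=1,2$. With probability tending to one, $N_l\asymp N/(l_1l_2)$ for all $l$.

**(C3)** The noise has median zero and a $C_L$-Lipschitz density $f$, with $f\ge c>0$ on $[-2a,2a]$.

**(C4)** The kernel $K$ integrates to one, vanishes outside $(-1,1)$ and has a bounded derivative.

**(C5)** $\|\Delta_0\|_F=O_P(a_N)$ and $a_N=o(\sqrt d)$.

Theorem 2 of LMW asserts that (C1)–(C5), (2.3) and (2.4) imply
$$
\frac{\|\Delta_t\|_F^2}{d}=O_P\Big(\max\Big\{\sqrt{\frac{\log n_+}{N}},\,E_t\Big\}\Big),\qquad E_t=e_N+\frac{r_\star a_{N,t-1}^4}{n_{\min}^2d}. \tag{3.1}
$$

**Theorem 1 (Counterexample).** *For integers $q\to\infty$, let $n_1=n_2=n=q^5$ and $N=q^9$, with uniform sampling and standard normal noise. Let $a=2$. Let $A_\star$ equal $2$ on each row whose index is divisible by $q^2$, and $0$ elsewhere. Let $\widehat A^{(0)}$ be the block estimator with consecutive $q^3\times q^3$ blocks and any $c_0\ge4$. Let $K$ satisfy (C4), and put $a_N=n\sqrt{\log q}/q$.*

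*Then (C1)–(C5) hold, and for $t=1$ the rate in (3.1) has order $q^{-4}\log^2q$. However, with the step size (2.3), $h_1\asymp a_N/n$ and any $\lambda_1\ge0$,*
$$
\Pr\big(\|\Delta_1\|_F^2/d\ge q^{-3}/50\big)\to1 .
$$

Here $a_N$ has exactly the order that LMW assign to the block estimator. The mechanism is that the block estimator is zero. All pseudo responses then have absolute value close to $\sqrt{\pi/2}<3/2$, and fitting them cannot recover entries equal to $2$.

The example also locates an error in the original argument. The proof of Lemma 5 in the arXiv version of LMW uses
$$
\frac1N\sum_k|v^{\rm T}X_kw|\,\Delta_0(X_k)^2\le \frac{C\|\Delta_0\|_F^2}{n_{\min}d}
$$
for unit vectors $v,w$. If $v$ is uniform on the nonzero rows and $w$ is uniform, this fails by a factor of order $q$.

To state the correction, let $P_N$ denote the sample average. Let $P$ denote expectation over $(X,\epsilon)$, with all other matrices held fixed. Choose any reference matrix $B\in\mathcal B$ that is deterministic or independent of the sample, and define
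$$
R(A)=\min\big\{\omega\|A-B\|_*,\ (P_N+P)|(A-B)(X)|\big\}+N^{-2}.
$$
This is the price of using the same data to construct $A$ and to refine it. If $A$ is independent of the sample, the choice $B=A$ gives $R(A)=N^{-2}$.

**Theorem 2 (Corrected refinement bound).** *Assume (C1), (C3) and (C4), and use (2.3) and (2.4) with $C_0$ sufficiently large. Fix $t\ge1$. Suppose that $\|\Delta_{t-1}\|_F=O_P(a_{N,t-1})$ and $a_{N,t-1}=o(\sqrt d)$, which for $t=1$ is (C5). Suppose also that $R(\widehat A^{(t-1)})=o_P(h_t^2)$. Then*
$$
\frac{\|\Delta_t\|_F^2}{d}=O_P\Big(E_t+P\Delta_{t-1}(X)^4+R(\widehat A^{(t-1)})\Big). \tag{3.2}
$$

When the last two terms are $O_P(E_t)$, this gives (3.1), even without its square-root term. For example, this happens at $t=1$ if the initial estimator is independent of the sample, $P\Delta_0(X)^4=O_P(a_N^4/d^2)$ and $Nh_1\to\infty$.

In the regime $\sqrt{de_N}\lesssim a_N\lesssim n_{\min}/\sqrt{r_\star}$, the definition of $a_{N,t}$ gives $\sqrt{dE_t}\lesssim a_{N,t}\lesssim a_N$ for fixed $t$. So (3.1) propagates from round to round as long as $R=o_P(h_t^2)$ and the two added terms remain $O_P(E_t)$. In general they are not that small.

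**Proposition 1 (Both terms are necessary).** *The bound (3.2) becomes false if either added term is deleted, even if $\sqrt{\log n_+/N}$ is included in it.*

The final rate can nevertheless be reached with no assumption on the intermediate iterates. Let $\bar f$ be a constant upper bound for $f$; under (C3) one may take $\bar f=\sqrt{C_L}$. For the step size (2.3) we use one more condition, which holds for every density with its mode at zero.

**(C6)** For some constant $\kappa<2$, $f\le\kappa f(0)$ on $[-2a,2a]$.

**Theorem 3 (Repeated refinement).** *Assume (C1) and (C3). Let $\lambda_t=C_0\omega$ for all $t$, with $C_0$ sufficiently large, and put $D_0=(P_N+P)|\Delta_0(X)|$. Suppose that one of the following holds.*

*(i) The step size is a constant $\gamma\in(0,2/\bar f)$, and $\widehat A^{(0)}\in\mathcal B$ is arbitrary.*

*(ii) Conditions (C4) and (C6) hold, the step size is (2.3) with a common bandwidth $h_t=h\to0$, and $D_0+e_N=o_P(h^2)$.*

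*Then there are constants $\rho\in(0,1)$ and $C$ such that, with probability tending to one,*
$$
\frac{\|\Delta_t\|_F^2}{d}\le C\,(e_N+\rho^tD_0)\qquad\text{for all }t\ge1 .
$$

Since $D_0\le4a$ and $e_N\ge1/N$, the rate $e_N$ is attained after $O(\log N)$ rounds. Part (ii) applies to the block estimator by the next result. Its population half is essentially the bound of Alquier, Cottet and Lecué (2019).

**Proposition 2 (Initial estimator).** *Assume (C1)–(C3), let $c_0$ be sufficiently large, and suppose that $\delta^2:=l_1l_2r_\star m_{\max}\log (m_+)/N\to0$. Then the block estimator satisfies $(P_N+P)\Delta_0(X)^2=O_P(\delta^2)$. Consequently $h=\delta^{1/3}$ meets the bandwidth requirement of Theorem 3(ii).*

### 3.1 Main Lemma and Proof Outline

Let $G(y)=\int_0^yf$ and $\psi_\gamma(y)=y-\gamma G(y)$. If an entry has error $y$, the mean of its pseudo response has error $\psi_\gamma(y)$. The main lemma says that the matrix iteration is controlled by this scalar map.

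**Lemma 1.** *Assume (C1) and (C3). Fix $B$ and constants $\rho\in(0,1)$, $\Gamma>0$. There is a constant $C_1$ such that, with probability tending to one, the following holds simultaneously for all $A\in\mathcal B$, $\gamma\in(0,\Gamma]$ and $\lambda\ge C_1\omega$. With $U=A^+-A_\star$, $u=U(X)$ and $x=(A-A_\star)(X)$,*
$$
\rho\,Pu^2+\frac\lambda2\|U\|_*\le P\psi_\gamma(x)^2+C_1\big\{R(A)+r_\star d\lambda^2\big\}. \tag{3.3}
$$

The optimality condition for (2.2) involves the discontinuous term $u(\mathbb I[\epsilon\le x]-\frac12)$, but needs only a lower bound for it. Convexity of $\ell(y)=|y-\epsilon|/2$ supplies one: for every $\eta>0$,
$$
u\Big(\mathbb I[\epsilon\le x]-\frac12\Big)\ge\frac{\ell(x)-\ell(x-\eta u)}{\eta}. \tag{3.4}
$$
The right side is built from Lipschitz functions. In expectation the replacement loses only $O(\eta Pu^2)$, so a small constant $\eta$ is enough.

Theorem 2 then follows from $|\psi_{1/f(0)}(y)|\le Cy^2$, and Theorem 3 from $|\psi_\gamma(y)|\le\rho|y|$. In the latter case, the nuclear norm on the left of (3.3) pays for $R$ in the next round.

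## 4 Conclusion

One round of pseudo-data refinement need not reduce the Frobenius error by more than a constant factor. It does achieve the rate claimed by LMW when the current error is spread out and depends weakly on the sample. Under the conditions of Theorem 3, it contracts geometrically to the near-optimal rate. Both positive results follow from (3.3).

## Appendix A. Proofs

We use four standard facts. In the first two, $\Phi$ is convex and increasing on $[0,\infty)$, and the $\xi_k$ are independent Rademacher signs, independent of the data.

- **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1): $\mathbb E\Phi(\sup_g|(P_N-P)g|)\le\mathbb E\Phi\big(2\sup_g|N^{-1}\sum_k\xi_kg(X_k,\epsilon_k)|\big)$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12): if the $\varphi_k$ are 1-Lipschitz with $\varphi_k(0)=0$, and $T\subset\mathbb R^N$ is bounded, then $\mathbb E\Phi(\sup_{y\in T}|\sum\xi_k\varphi_k(y_k)|)\le\mathbb E\Phi(2\sup_{y\in T}|\sum\xi_ky_k|)$.
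- **Trace exponential bound** (Tropp, 2012, Lemma 3.4): independent bounded symmetric matrices $Z_k$ satisfy $\mathbb E\operatorname{tr}e^{\sum Z_k}\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{Z_k})$.
- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6): let $Z_k$ be independent centered $m\times m$ matrices with $\|Z_k\|\le2$. If $\|\sum\mathbb EZ_kZ_k^{\rm T}\|$ and $\|\sum\mathbb EZ_k^{\rm T}Z_k\|$ are at most $\sigma^2$, then $\Pr(\|\sum Z_k\|\ge y)\le2m\exp\{-y^2/(2\sigma^2+4y/3)\}$.

We abbreviate "with probability tending to one" to "w.h.p."

**Proof of Theorem 1.** Conditions (C1) and (C3) are clear, and $r_\star=1$. Put $m=q^3$. There are $q^4$ blocks, and each $N_l$ is binomial with mean $q^5$. Chebyshev's inequality and a union bound give $\max_l|N_l/q^5-1|=o_P(1)$, so (C2) holds.

*Step 1: the block estimator is zero w.h.p.* Condition on which block contains each observation. Let
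$$
Q_l=\sum_{k\in\Omega_l}\operatorname{sign}(Y_k)X_k,
$$
viewed as an $m\times m$ matrix, and put $\sigma^2=N_l/m\sim q^2$. The matrix $\mathbb EQ_l$ has $m/q^2$ nonzero rows, with entries of size at most $N_l/m^2$. Hence $\|\mathbb EQ_l\|\le N_l/(mq)\sim\sigma$.

By matrix Bernstein, for large $q$ we have $\|Q_l-\mathbb EQ_l\|\le3\sigma\sqrt{\log 2m}$ except with probability $m^{-3}$. So w.h.p., for all $l$,
$$
\|Q_l\|<4\sigma\sqrt{\log2m}\le N_lc_0\omega_l .
$$
Since $|Y-y|\ge|Y|-\operatorname{sign}(Y)y$, the objective (2.1) at $M$ exceeds its value at $0$ by at least $(c_0\omega_l-\|Q_l\|/N_l)\|M\|_*$. Thus $\widehat A^{(0)}=0$ w.h.p. As $\|A_\star\|_F=2n/q$, Condition (C5) holds.

*Step 2: the pseudo responses are small.* The estimate $\widehat f_{h_1}(0)$ has variance $O(1/(Nh_1))=o(1)$ and mean
$$
\int K(z)\big\{(1-q^{-2})f(h_1z)+q^{-2}f(h_1z-2)\big\}\,dz\to(2\pi)^{-1/2}.
$$
So w.h.p. $0<\gamma_1<3$, and $|\widetilde Y_k|<3/2$ for all $k$.

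*Step 3: the fit is small.* Let $I$ index the observations in the nonzero rows of $A_\star$, so that $|I|q^2/N\to1$ in probability. Put $y_k=\widehat A^{(1)}(X_k)$.

Multiplying those rows of $\widehat A^{(1)}$ by $\tau\in[0,1]$ keeps the matrix in $\mathcal B$ and does not increase its nuclear norm. Therefore $\tau=1$ minimizes $\sum_{I}(\widetilde Y_k-\tau y_k)^2$ on $[0,1]$, which gives $\sum_Iy_k^2\le\sum_I\widetilde Y_ky_k$. By Cauchy–Schwarz, $\sum_Iy_k^2\le\frac94|I|$. The triangle inequality now gives $\sum_I(y_k-2)^2\ge|I|/4$. Hence w.h.p.
$$
P_N\Delta_1(X)^2\ge q^{-2}/5. \tag{A.1}
$$

The probability that some entry is sampled more than ten times is at most $d(N/d)^{11}=1/q$. So w.h.p.
$$
\frac{\|\Delta_1\|_F^2}{d}\ge\frac{N}{10d}\,P_N\Delta_1(X)^2\ge \frac{q^{-3}}{50}.
$$
Finally, the three terms in (3.1) have orders $q^{-9/2}\sqrt{\log q}$, $q^{-4}\log q$ and $q^{-4}\log^2q$. ∎

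From now on we condition on $B$, and write $b=(B-A_\star)(X)$ and $x=(A-A_\star)(X)$.

**Lemma 2.** *Assume (C1) and $N\ge n_{\min}\log n_+$. Let $g(\epsilon,y)$ be measurable and $L$-Lipschitz in $y$, and let $\beta>0$. With probability at least $1-(2\log_2N+2)n_+^{-\beta}$, for all $A\in\mathcal B$ and all $V$ with $\|V\|_\infty\le2a$,*
$$
\big|(P_N-P)\{g(\epsilon,x+V(X))-g(\epsilon,b)\}\big|\le CL\,\{R(A)+\omega\|V\|_*\},
$$
*where $C$ depends only on $a$, $\overline c$ and $\beta$.*

*Proof.* We may take $L=1$. Put
$$
\nu(M)=(P_N-P)\{g(\epsilon,b+M(X))-g(\epsilon,b)\},\qquad S_s=\sup_{\|M\|_*\le s}|\nu(M)|.
$$
Let $\zeta=n_{\min}\omega\le1$, so that $\zeta N\omega=\zeta^2N/n_{\min}=\log n_+$.

Let $J_k=\begin{pmatrix}0&X_k\\X_k^{\rm T}&0\end{pmatrix}$. Then $J_k^2$ is a diagonal projection, and (C1) gives
$$
\mathbb Ee^{\zeta\xi_kJ_k}=I+(\cosh\zeta-1)\,\mathbb EJ_k^2\preceq e^{\overline c\zeta^2/n_{\min}}I .
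$$
Symmetrization, contraction and the duality of the nuclear and spectral norms give the first inequality below. The trace exponential bound gives the last:
$$
\mathbb E\exp\Big(\frac{\zeta NS_s}{4s}\Big)\le\mathbb E\exp\Big(\zeta\Big\|\sum_k\xi_kX_k\Big\|\Big)\le\mathbb E\operatorname{tr}e^{\zeta\sum_k\xi_kJ_k}\le n_+^{1+\overline c}.
$$
By Markov's inequality, $S_s\le4(1+\overline c+\beta)\omega s$ except with probability $n_+^{-\beta}$.

Take a union bound over $\omega s=2^{-j}$ for $0\le j\le\lceil2\log_2N\rceil$. For $\omega\|M\|_*>1$, use $|\nu(M)|\le2\|M\|_\infty$ instead. With the stated probability we obtain
$$
|\nu(M)|\le C(\omega\|M\|_*+N^{-2})\quad\text{whenever }\|M\|_\infty\le4a. \tag{A.2}
$$
The quantity to be bounded is $|\nu(A-B+V)|$. Applying (A.2) directly gives the first branch of the minimum in $R(A)$. The second follows from (A.2) and
$$
|\nu(A-B+V)|\le|\nu(V)|+(P_N+P)|(A-B)(X)|. \qquad ∎
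$$

**Proof of Lemma 1.** We first record the usual bound for the penalty. Write $U=U'+U''$, where $U''$ is obtained by projecting $U$ on the left and right onto the orthogonal complements of the column and row spaces of $A_\star$. Then $\|A_\star+U''\|_*=\|A_\star\|_*+\|U''\|_*$. Also $U'$ has rank at most $2r_\star$, so $\|U'\|_*\le\sqrt{2r_\star}\|U\|_F$. Hence
$$
\|A_\star\|_*-\|A_\star+U\|_*\le2\sqrt{2r_\star}\|U\|_F-\|U\|_* .
$$
Since $\|U\|_F^2\le dPu^2/\underline c$, every $\theta>0$ gives
$$
\lambda(\|A_\star\|_*-\|A_\star+U\|_*)\le\theta Pu^2+\frac{2r_\star d\lambda^2}{\theta\underline c}-\lambda\|U\|_*. \tag{A.3}
$$

Set $\theta=(1-\rho)/2$ and $\eta=\min\{1,\theta/(\Gamma\bar f)\}$. First-order optimality in (2.2), along the segment from $A^+$ to $A_\star$, gives
$$
2P_N\Big[u\Big\{u-x+\gamma\Big(\mathbb I[\epsilon\le x]-\frac12\Big)\Big\}\Big]\le\lambda(\|A_\star\|_*-\|A^+\|_*). \tag{A.4}
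$$
By (3.4), the left side is at least $2P_NT$, where
$$
T=u^2-xu+\frac\gamma\eta\{\ell(x)-\ell(x-\eta u)\}.
$$

Apply Lemma 2, with $\beta=2$, to $\ell$ and to $\min\{y^2,16a^2\}$. The resulting event holds w.h.p. and does not depend on $A$, $\gamma$ or $\lambda$. We have
$$
u^2-xu=\tfrac34(x-u)^2+\tfrac14(x+u)^2-x^2,\qquad |x\pm u|\le4a.
$$
For each of the two functions the coefficients in $T$ sum to zero, so the centering terms $g(\epsilon,b)$ cancel. Therefore
$$
|(P_N-P)T|\le C\{R(A)+\omega\|U\|_*\}.
$$

Since $G$ is $\bar f$-Lipschitz,
$$
\frac1\eta\,\mathbb E[\ell(x)-\ell(x-\eta u)\mid X]=\frac1\eta\int_{x-\eta u}^xG(y)\,dy\ge G(x)u-\frac{\eta\bar f}2u^2 .
$$
It follows that
$$
2PT\ge(2-\theta)Pu^2-2P[u\psi_\gamma(x)]\ge(1-\theta)Pu^2-P\psi_\gamma(x)^2 .
$$
Substituting these bounds and (A.3) into (A.4) yields
$$
\rho Pu^2+(\lambda-C\omega)\|U\|_*\le P\psi_\gamma(x)^2+C\{R(A)+r_\star d\lambda^2\}.
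$$
Take $C_1=2C$. ∎

**Lemma 3.** *Assume (C1), (C3) and (C4), and let $h>0$ be deterministic. There is a random variable $W=O_P((Nh)^{-1/2})$ such that w.h.p., for all $A\in\mathcal B$,*
$$
|\widehat f_h(A)-f(0)|\le C\big\{h+(Px^2)^{1/2}+R(A)/h^2\big\}+|W| .
$$

*Proof.* Let $g(\epsilon,y)=h^{-1}K((\epsilon-y)/h)$. This function is $Ch^{-2}$-Lipschitz in $y$, and $\widehat f_h(A)=P_Ng(\epsilon,x)$. The variable $W=(P_N-P)g(\epsilon,b)$ satisfies $\mathbb EW^2\le C/(Nh)$. Lemma 2 with $V=0$ gives
$$
|(P_N-P)g(\epsilon,x)-W|\le CR(A)/h^2.
$$
Finally, $Pg(\epsilon,x)=P\int K(z)f(x+hz)\,dz$ is within $C(h+P|x|)$ of $f(0)$. ∎

**Proof of Theorem 2.** Put $A=\widehat A^{(t-1)}$, $R=R(A)$, $h=h_t$ and $\gamma=\gamma_t$. By hypothesis $Px^2=O_P(h^2)$. Also $Nh\to\infty$, because $N^{-2}\le R=o_P(h^2)$. Lemma 3 gives
$$
|1-\gamma f(0)|=O_P\big(h+R/h^2+(Nh)^{-1/2}\big)=o_P(1).
$$
In particular, $0<\gamma\le2/c$ w.h.p.

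By (C3), $|\psi_\gamma(y)|\le|1-\gamma f(0)|\,|y|+\gamma C_Ly^2/2$. Using $R^2/h^2=O_P(R)$, we get
$$
P\psi_\gamma(x)^2=O_P\big(h^4+R+N^{-1}+Px^4\big).
$$
Each of $h^4$, $N^{-1}$ and $r_\star d\lambda_t^2$ is $O(E_t)$. Lemma 1 with $\rho=1/2$ and $\Gamma=2/c$, together with (C1), proves (3.2). ∎

**Proof of Theorem 3.** Take $B=A_\star$. In case (i), for $0<|y|\le2a$, the ratio $\gamma G(y)/y$ lies in $[\gamma c,\gamma\bar f]$.

In case (ii), fix $\tau\in(0,1)$ with $\kappa/(1-\tau)<2$. Suppose that
$$
|\widehat f_h(A)-f(0)|\le\tau f(0). \tag{A.5}
$$
Then $\gamma=1/\widehat f_h(A)\le2/c$, and the same ratio lies in $[c/(2\bar f),\kappa/(1-\tau)]$.

Both intervals are compact subsets of $(0,2)$. So in either case $|\psi_\gamma(y)|\le\rho|y|$ on $[-2a,2a]$, for a constant $\rho\in(0,1)$.

Apply Lemma 1 with this $\rho$ and $\Gamma=2/c$. Take $C_0\ge2C_1/\rho$ and define
$$
H(A)=\rho Px^2+(C_1/\rho)R(A).
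$$
Since $R(A^+)\le\omega\|U\|_*+N^{-2}$, inequality (3.3) gives, for a constant $C_2$,
$$
H(A^+)\le\rho^2Px^2+C_1R(A)+C_2e_N=\rho H(A)+C_2e_N .
$$
Iterating,
$$
H(\widehat A^{(t)})\le\rho^tH(\widehat A^{(0)})+\frac{C_2e_N}{1-\rho},\qquad H(\widehat A^{(0)})\le C(D_0+N^{-2}). \tag{A.6}
$$
With (C1), this proves (i).

For (ii) it remains to verify (A.5) in every round. Let
$$
\bar H=H(\widehat A^{(0)})+C_2e_N/(1-\rho)=o_P(h^2).
$$
By Lemma 3, w.h.p. every $A\in\mathcal B$ with $H(A)\le\bar H$ satisfies
$$
|\widehat f_h(A)-f(0)|\le C(h+\bar H^{1/2}+\bar H/h^2)+|W|.
$$
The right side does not depend on $A$. It is $o_P(1)$, since $N^{-1}\le e_N=o(h^2)$. So on a single event of probability tending to one, $H(A)\le\bar H$ implies (A.5). Induction on $t$ now gives (A.5) and (A.6) in all rounds. ∎

**Proof of Proposition 1.** Use the example of Theorem 1 with the tuning (2.4). There
$$
\lambda_1\asymp q^{-7}\log q,\qquad \omega\asymp q^{-7}\sqrt{\log q},\qquad h_1^2\asymp q^{-2}\log q.
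$$
Apply Lemma 1 with $A=B=0$ and $\Gamma=3$. Since $\psi_\gamma(0)=0$ and $x\ne0$ with probability $q^{-2}$, it gives $\lambda_1\|\Delta_1\|_*=O_P(q^{-2})$. Hence $\omega\|\Delta_1\|_*=o_P(q^{-2})$.

Lemma 2 for the truncated square, with $A=B=A_\star$ and $V=\Delta_1$, then gives $(P_N-P)\Delta_1(X)^2=o_P(q^{-2})$. Together with (A.1), w.h.p.
$$
\|\Delta_1\|_F^2/d\ge q^{-2}/6. \tag{A.7}
$$
Both $E_1$ and $\sqrt{\log n_+/N}$ are $o(q^{-2})$. With $B=0$ we have $R(\widehat A^{(0)})=N^{-2}$ w.h.p. So the hypotheses of Theorem 2 hold, and the fourth-moment term cannot be deleted.

Now start instead from the matrix $A'$ that equals $0$ on sampled entries and $A_\star$ elsewhere. The step size and pseudo data are unchanged, so (A.7) still holds. Condition (C5) holds, and with $B=0$,
$$
R(A')\le2q^{-2}+N^{-2}=o(h_1^2).
$$
But $P(A'-A_\star)(X)^4\le16|I|/d=O_P(q^{-3})$. So $R$ cannot be deleted either. ∎

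**Proof of Proposition 2.** Condition on which block contains each observation. Within block $l$ the observations are i.i.d. and satisfy (C1) with constants $\underline c/\overline c$ and $\overline c/\underline c$. By (C2), $r_\star m_1m_2\omega_l^2\asymp\delta^2\to0$. Hence $N_l\ge m_{\max}\log m_+$ eventually, and $N_l^{-2}\le C\delta^2$.

Apply Lemma 2 in every block, to $\ell$ and to the truncated square, with $A=B$ equal to the target block $A_{\star,l}$. Since $m_+\ge n_+^\alpha$ and $\log N\le n_+$, the total failure probability tends to zero for a large constant $\beta$.

Fix a block, let $U$ be its error and $u=U(X)$, and let $P_N,P$ refer to that block. Condition (C3) gives the first inequality below. Optimality in (2.1) and Lemma 2 give the second:
$$
cPu^2\le2P\{\ell(u)-\ell(0)\}\le c_0\omega_l(\|A_{\star,l}\|_*-\|A_{\star,l}+U\|_*)+C(\omega_l\|U\|_*+\delta^2).
$$
For $c_0\ge C+1$, inequality (A.3) with $\theta=c/2$ yields $Pu^2+\omega_l\|U\|_*\le C\delta^2$. Lemma 2 for the truncated square then yields $P_Nu^2\le C\delta^2$.

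Averaging over the blocks, with population and empirical weights respectively, proves the first claim. The second follows from $D_0=O_P(\delta)$ and $e_N=O(\delta^2)$. ∎
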